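\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\DeclareMathOperator{\dist}{dist}
\newcommand{\I}{\mathbf{I}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{Approaching the Optimal Weights Oracle on Arbitrary Images:\\ a Square-Root Law and a Two-Thirds Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Optimal Weights oracle of Jin, Grama and Liu knows the image and minimizes a bias--variance bound separately at each pixel. We determine how much of its accuracy a filter can guarantee when the bounded image is arbitrary and the oracle's weights are only required to decrease along each axis. If $G$ is the mean of the oracle's bound, the best attainable mean square error is $G^{1/2}$, up to logarithms, in every dimension. If the bias is bounded by the largest deviation in the window instead of the mean deviation, it is $G^{2/3}$ in every dimension $d\geq3$. One filter attains both laws, in nearly linear time and with no tuning parameter. When the oracle may use centred convex windows of any orientation, the worst-case ratio of attainable risk to oracle risk on $n$ pixels lies, up to logarithms, between $n^{(d-2)/(2d-2)}$ and $n^{d/(2d+1)}$.
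\end{abstract}

\noindent\textit{Keywords}: image denoising, optimal weights, oracle, anisotropic bandwidth, ideal spatial adaptation, minimax risk.

\section{Introduction}

We observe
\begin{equation*}
Y(x)=f(x)+\varepsilon(x),\qquad x\in\I=\prod_{i=1}^d\{0,\dots,N_i-1\}.
\end{equation*}
The sides $N_i$ are powers of two, $n=N_1\cdots N_d\geq4$, the image $f$ has values in $[0,1]$, and the $\varepsilon(x)$ are independent $\mathcal N(0,\sigma^2)$ variables with known $\sigma>0$. We speak of images and pixels in every dimension; $d=3$ covers volumes and videos.

Jin, Grama and Liu (2011 \cite{JGL}) estimate $f(x)$ by $\sum_yw(y)Y(y)$, with probability weights that minimize
\begin{equation}\label{eq:g}
\Big(\sum_yw(y)\rho_x(y)\Big)^2+\sigma^2\sum_yw(y)^2,\qquad \rho_x(y)=|f(y)-f(x)|.
\end{equation}
The minimizer is a triangular kernel in $\rho_x$, as in Sacks and Ylvisaker (1978 \cite{SY}). It depends on $f$, so it is an oracle in the sense of Donoho and Johnstone (1994 \cite{DJ}). The aim of \cite{JGL} is a filter that inherits the accuracy of this oracle on each particular image. The theorems of that paper, however, concern H\"older images only.

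For arbitrary images the oracle must be restricted. On any image with values $0$ and $1$, the mean over $x$ of the minimum of (\ref{eq:g}) is at most $2\sigma^2/n$, and yet such images cannot be estimated consistently. A mild restriction is that the weights decrease away from $x$ along each axis. The oracle then still chooses the kernel and its $d$ bandwidths afresh at every pixel. This leads to two problems.

The first problem is to find the smallest risk that can be guaranteed when this oracle achieves a mean bound $G$. We show that it is $G^{1/2}$, up to logarithms. More generally, if the bias in (\ref{eq:g}) is measured by a mean of order $q$, the exponent is $\min\{q/(q+1),2/3\}$ in every dimension $d\geq3$. In particular, it does not deteriorate as $d$ grows.

The second problem is to find what changes when the oracle may also rotate its windows. For the largest deviation and windows parallel to the axes, the ratio of our risk to the oracle's bound is never more than about $n^{1/3}$. With rotations we show that the best worst-case ratio is $n^{1/2-\Theta(1/d)}$, and that it is strictly larger than $n^{1/3}$ from $d=5$ on.

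Our main idea is as follows. Two windows through a pixel may both look homogeneous and still propose different values. No test at that pixel can decide between them. But a window of one shape crosses every window of the other shape in a common larger box. Hence, in any serious conflict, one of the two values is rare among the windows of its shape. We give priority to the rarer value. It is also an extreme one among the values proposed at the pixel, so its errors have essentially one sign, and a single linear test checks it on many pixels at once.

For nested windows, ideal bandwidths are well understood through the work of Lepski, Mammen and Spokoiny (1997 \cite{LMS}) and Goldenshluger and Nemirovski (1997 \cite{GN}). Non-nested windows are treated by Kerkyacharian, Lepski and Picard (2001 \cite{KLP}) and by Goldenshluger and Lepski (2008 \cite{GL}), which is the closest work to ours. The bound of \cite{GL} at $x$ involves the bias of one kernel averaged over other points. Thus that kernel must also suit the surroundings of $x$, whereas our oracle uses the deviations from $f(x)$ alone. Donoho (1997 \cite{D97}) and Chatterjee and Goswami (2022 \cite{CG}) compete with the best partition of the image. Arias-Castro, Salmon and Willett (2012 \cite{ASW}) and Maleki, Narayan and Baraniuk (2013 \cite{MNB}) study oracle windows on specific classes of images with edges. We know of no published matching bounds in terms of the pixelwise oracle risk for non-nested windows.

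Several of our tools are borrowed. The intersection of intervals is from \cite{GN}, and the duplication of a Gaussian observation is from Nemirovski (2000 \cite{Nem}). Our pilot image is a predictor with sleeping experts, in the sense of Freund, Schapire, Singer and Warmuth (1997 \cite{FSSW}). It uses the update of \cite{CMS,GSE} and the balancing condition of defensive forecasting \cite{VTS}. Sleeping experts on dyadic boxes were used for denoising in \cite{CG}.

Section \ref{sec:con} defines the oracles and the filter. Section \ref{sec:main} states the results, which are proved in Section \ref{sec:proofs}.

We write $|A|$ for the cardinality of a set of pixels, $\|\cdot\|$ for the Euclidean norm, and $a^+=\max(a,0)$. The risk is $R(\widetilde f,f)=n^{-1}\mathbb E\|\widetilde f-f\|^2$. The constants $c,C>0$ depend only on $d$ and $\sigma$ and may change from line to line. The notation $a\lesssim b$ means $a\leq C(\ln n)^Cb$.

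\section{Construction of the estimator}\label{sec:con}

Probability weights $w$ on $\I$ are \emph{monotone at $x$} if $w(y)\geq w(y')$ whenever $|y_i-x_i|\leq|y_i'-x_i|$ for all $i$. For $1\leq q\leq\infty$ put
\begin{equation*}
g_{q,x}(w)=\Big(\sum_yw(y)\rho_x(y)^q\Big)^{2/q}+\sigma^2\sum_yw(y)^2,\qquad
G_q(f)=\frac1n\sum_{x\in\I}\inf_wg_{q,x}(w).
\end{equation*}
The infimum is over weights monotone at $x$. For $q=\infty$ the first term is $\max_{w(y)>0}\rho_x(y)^2$. The case $q=1$ is (\ref{eq:g}). The quantity $G_q$ is non-decreasing in $q$, and $\sigma^2/n\leq G_q\leq\sigma^2$.

A \emph{dyadic box} is a subset of $\I$ that is a product of integer intervals $[k2^j,(k+1)2^j)$. Its \emph{shape} is the list of its side lengths. The boxes of one shape partition $\I$. Let
\begin{gather*}
\mathcal D=\{2^{-i}:0\leq i\leq\log_2n\},\qquad m=(1+\log_2n)^{d+1},\qquad \sigma_1^2=(m+3)\sigma^2,\\
\Lambda=1+\sigma_1\sqrt{8\ln n},\qquad \kappa=4+8\ln(mn).
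\end{gather*}
Draw independent standard Gaussian images $Z_0,\dots,Z_{m+2}$, with average $\overline Z$, and set $Y_i=Y+\sigma_1(Z_i-\overline Z)$. The noises $\varepsilon_i=Y_i-f$ are then independent and white, with variance $\sigma_1^2$. Let $a(B)$ be the mean of $Y_0$ on the box $B$, clipped to $[0,1]$.

Fix $\theta\in\mathcal D$. A \emph{candidate} is a pair $\alpha=(B,p)$, where $B$ is a dyadic box, $p\in\mathcal D$ and
\begin{equation}\label{eq:cand}
\Lambda^2\leq p\,\theta|B|.
\end{equation}
Its \emph{interval} is $J_\alpha=[a(B)-p,a(B)+p]$, and its \emph{type} is the pair formed by the shape of $B$ and $p$. It \emph{covers} the pixels of $B$. There are at most $m$ types, so at most $m$ candidates cover each pixel. All ties below are broken by a fixed rule.

\bigskip
\noindent\textbf{Algorithm.} For each $\theta\in\mathcal D$, compute $\widehat f_\theta$ by Steps 1--3. Then apply Step 4.

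\medskip\noindent\emph{Step 1: a pilot image $u$.} Set $\omega_\alpha=1$ and $\eta_\alpha=p/(8\Lambda^2)$, and visit the pixels in a fixed order. At $x$, let $u(x)\in[0,1]$ be a minimizer over $\mathbb R$ of $\sum_\alpha\eta_\alpha\omega_\alpha\dist(\cdot,J_\alpha)$, the sum being over the candidates that cover $x$. Choose subgradients $-\psi_\alpha(x)$ of $\dist(\cdot,J_\alpha)$ at $u(x)$ such that $\sum_\alpha\eta_\alpha\omega_\alpha\psi_\alpha(x)=0$. Let $\zeta(x)$ be $Y_1(x)-u(x)$ clipped to $[-\Lambda,\Lambda]$, and multiply each of these $\omega_\alpha$ by $1+\eta_\alpha\psi_\alpha(x)\zeta(x)$.

\medskip\noindent\emph{Step 2: depths.} \emph{Admit} $\alpha=(B,p)$ if
\begin{equation}\label{eq:admit}
\sum_{x\in B}\dist(u(x),J_\alpha)\leq\kappa\theta|B|.
\end{equation}
For an admitted $\alpha$ and a dyadic box $\Pi\supset B$, consider the admitted candidates $(B',p)$ of the same type with $B'\subset\Pi$. Let $k^+$ count those with $a(B')\geq a(B)$, and $k^-$ those with $a(B')\leq a(B)$. The \emph{depth} of $\alpha$ is
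\begin{equation*}
\pi(\alpha)=\min_{\Pi\supset B}\frac{|B|}{|\Pi|}\min(k^+,k^-).
\end{equation*}

\noindent\emph{Step 3: resolution of conflicts.} Initially all admitted candidates are \emph{active} and all pixels are undecided. For $i=1,\dots,m$, do the following, keeping the depths fixed.
\begin{enumerate}
\item[(a)] At each undecided $x$, consider the intervals of the active candidates that cover $x$. If they have a common point, or if there are none, let $\widehat f_\theta(x)$ be a common point in $[0,1]$. Otherwise the largest left endpoint $L$ exceeds the smallest right endpoint $U$. Of the two candidates that give $L$ and $U$, assign $x$ to the one with smaller depth. Put $(z(x),\chi(x))=(L,1)$ or $(U,-1)$ accordingly.
\item[(b)] Let $D_\alpha$ be the set of pixels assigned to $\alpha=(B,p)$ in this round. If
\begin{equation}\label{eq:test}
\sum_{x\in D_\alpha}\chi(x)\big(z(x)-Y_{i+1}(x)\big)+\frac p4|D_\alpha|\leq4\theta|B|,
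\end{equation}
set $\widehat f_\theta=z$ on $D_\alpha$. Otherwise deactivate $\alpha$.
\end{enumerate}

\noindent\emph{Step 4.} Let $\widehat f$ be the image among the $\widehat f_\theta$, $\theta\in\mathcal D$, that is closest to $Y_{m+2}$.

\bigskip
In each round of Step 3, an undecided pixel is either decided or loses a candidate. A conflict needs two candidates, so all pixels are decided after $m$ rounds. The algorithm consists of sums, weighted medians and sorting, and takes $O(n(\ln n)^C)$ arithmetic operations.

\section{Main results}\label{sec:main}

The first result bounds the risk of $\widehat f$ on every image. The filter does not depend on $q$.

\begin{theorem}\label{th:upper}
Let $\gamma(q)=\min\{q/(q+1),2/3\}$, with $\gamma(\infty)=2/3$. For every $f:\I\to[0,1]$ and every $1\leq q\leq\infty$,
\begin{equation*}
R(\widehat f,f)\lesssim G_q(f)^{\gamma(q)}.
\end{equation*}
\end{theorem}

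The second result shows that no estimator has a better exponent, even if it is told the value of $G_q(f)$. Put
\begin{equation*}
M_q(t)=\inf_{\widetilde f}\ \sup\{R(\widetilde f,f):G_q(f)\leq t\}.
\end{equation*}

\begin{theorem}\label{th:law}
There is a constant $C_0$ such that
\begin{equation*}
t^{\gamma(q)}\lesssim M_q(t)\lesssim t^{\gamma(q)}
\end{equation*}
in each of the following cases:
\begin{enumerate}
\item[(i)] $1\leq q\leq2$, $d\geq1$ and $C_0(\ln n)^d/n\leq t\leq1$;
\item[(ii)] $2\leq q\leq\infty$, $d\geq3$ and $C_0(\ln n)^d/N_*^3\leq t\leq1$, where $N_*=\min(N_1,N_2,N_3)$.
\end{enumerate}
\end{theorem}

In case (i), and in case (ii) on a three-dimensional cube, this covers the whole range of $t$ up to a logarithm. For the criterion (\ref{eq:g}) we obtain $M_1(t)\approx\sqrt t$. A square root of the oracle rate also appears in \cite{JGL}, as an upper bound for their patch filter with a large search window. That bound concerns one filter on H\"older images, and Theorem \ref{th:law} says nothing about its sharpness.

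\begin{remark}
The comparison of our filter with dyadic boxes uses only the way in which two partitions cross, in Lemma \ref{lem:depth}. The cosets of two subgroups of a finite abelian group cross in the same way inside a coset of their sum. Theorem \ref{th:upper} therefore also holds against an oracle that chooses at each pixel among the averages over $(\ln n)^C$ given subgroups of the discrete torus. These windows are periodic and non-local.
\end{remark}

We now let the windows rotate. As in \cite{JGL}, the image is now a function on the continuum, $f:\Omega=\prod_i[0,N_i-1]\to[0,1]$, observed on $\I$. For $V\subset\mathbb R^d$ write $\#V$ for the number of its integer points. Define
\begin{equation}\label{eq:Gcv}
G_{\rm cv}(f)=\frac1n\sum_{x\in\I}\inf_V\Big\{\sup_{v\in V}|f(x+v)-f(x)|^2+\frac{\sigma^2}{\#V}\Big\},
\end{equation}
where $V=-V$ is compact and convex and $x+V\subset\Omega$. The \emph{price} of this oracle is
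\begin{equation*}
\mathcal P(\I)=\inf_{\widetilde f}\sup_f\frac{R(\widetilde f,f)}{G_{\rm cv}(f)}.
\end{equation*}

\begin{theorem}\label{th:convex}
Let $d\geq3$, and consider grids with $\min_iN_i\geq n^{1/(2d)}$.
\begin{enumerate}
\item[(i)] On every such grid, $\mathcal P(\I)\lesssim n^{d/(2d+1)}$.
\item[(ii)] There are arbitrarily large such grids with $\mathcal P(\I)\gtrsim n^{(d-2)/(2d-2)}$. On three-dimensional cubes, $\mathcal P(\I)\gtrsim n^{1/3}$.
\end{enumerate}
\end{theorem}

The worst-case exponent thus lies between $\frac12-\frac1{2d-2}$ and $\frac12-\frac1{4d+2}$. In contrast, Theorem \ref{th:upper} and $G_\infty\geq\sigma^2/n$ give $R(\widehat f,f)\lesssim n^{1/3}G_\infty(f)$ on every grid. So the two-thirds law is false for rotating windows when $d\geq5$.

\section{Proofs of the main results}\label{sec:proofs}

\subsection{Proof of Theorem \ref{th:upper}}

Since $G_2\leq G_q$ for $q\geq2$, we may assume $1\leq q\leq2$. Let $s(x)$ be the minimum of $g_{q,x}$ over the uniform weights on dyadic boxes containing $x$.

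\begin{lemma}\label{lem:dyadic}
We have $\sum_xs(x)\leq4^dm^2\,nG_q(f)$.
\end{lemma}

\begin{proof}
Let $w$ be monotone at $x$. Sort the pixels $y$ into shells indexed by $(k_1,\dots,k_d)$, where $k_i=0$ if $y_i=x_i$, and $2^{k_i-1}\leq|y_i-x_i|<2^{k_i}$ otherwise. There are at most $m$ shells, so one of them has mass at least $1/m$. It has at most $\prod_i2^{k_i}$ pixels, so it contains a pixel $y'$ with $w(y')\geq1/(m\prod_i2^{k_i})$.

Let $B$ be the dyadic box containing $x$ with sides $2^{(k_i-1)^+}$. Monotonicity gives $w\geq w(y')\geq1/(2^dm|B|)$ on $B$. The uniform weights on $B$ are thus at most $2^dmw$, and $s(x)\leq4^dm^2g_{q,x}(w)$.
\end{proof}

We work on the event where the following inequalities hold for all pixels $x$, dyadic boxes $B$ and $\theta,\theta'\in\mathcal D$:
\begin{gather}
|\varepsilon_1(x)|\leq\Lambda-1,\qquad\Big|\sum_B\varepsilon_0\Big|\leq\Lambda\sqrt{|B|},\label{eq:ev1}\\
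|\langle\varepsilon_{m+2},\widehat f_\theta-\widehat f_{\theta'}\rangle|\leq\Lambda\|\widehat f_\theta-\widehat f_{\theta'}\|,\label{eq:ev2}\\
\Big|\sum_B\phi\,\varepsilon_j\Big|\leq\frac p4\sum_B|\phi|+\theta|B|.\label{eq:ev3}
\end{gather}
Here (\ref{eq:ev3}) is required for each candidate $\alpha=(B,p)$, with $(\phi,j)=(\psi_\alpha,1)$, and with $(\phi,j)=(\chi\mathbf 1_{D_\alpha},i+1)$ in each round $i$.

In both cases $|\phi|\leq1$, and $\phi(x)$ is determined before $\varepsilon_j(x)$ is used. Apply Markov's inequality to the exponential martingale with parameter $\pm p/(2\sigma_1^2)$. It shows that $|\sum\phi\varepsilon_j|>\frac p4\sum\phi^2+\Lambda^2/p$ has probability at most $2e^{-\Lambda^2/(2\sigma_1^2)}\leq2n^{-4}$. By (\ref{eq:cand}), this bounds the probability that (\ref{eq:ev3}) fails. The Gaussian tail gives the same bound for (\ref{eq:ev1}) and (\ref{eq:ev2}). There are $O(nm^3)$ inequalities, so the event fails with probability $O(n^{-2})$. This contributes $O(n^{-2})$ to the risk.

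Fix $\theta$. A candidate $(B,p)$ \emph{suits} a pixel $x\in B$ if
\begin{equation*}
\sum_{y\in B}\big(\rho_x(y)-p/8\big)^+\leq\theta|B|.
\end{equation*}
Let $p(x)$ be the least $p$ of a candidate that suits $x$, with $p(x)=1$ if there is none.

\begin{lemma}\label{lem:p}
We have $p(x)\leq2(\Lambda/\sigma)^2\theta^{-2/q}s(x)$.
\end{lemma}

\begin{proof}
Let $B$ attain $s(x)$, put $t=\theta^{-2/q}s(x)$, and let $p$ be the least integer power of two with $p\geq(\Lambda/\sigma)^2t$. If $p>1$ there is nothing to prove. Otherwise (\ref{eq:cand}) holds, because $s(x)|B|\geq\sigma^2$ and $\theta^{1-2/q}\geq1$. In particular $p\geq1/n$, so $(B,p)$ is a candidate.

Moreover $t\leq p/8\leq1$ and $(\rho-t)^+\leq\rho^qt^{1-q}$. The mean of $(\rho_x-p/8)^+$ on $B$ is therefore at most $s(x)^{q/2}t^{1-q}=\theta t^{1-q/2}\leq\theta$.
\end{proof}

\begin{lemma}\label{lem:survive}
A candidate $\alpha=(B,p)$ that suits a pixel $x$ is admitted and is never deactivated. Every point of $J_\alpha$ is within $2p+2\theta$ of $f(x)$.
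\end{lemma}

\begin{proof}
Write $a=a(B)$. By (\ref{eq:ev1}) and (\ref{eq:cand}),
\begin{equation*}
|a-f(x)|\leq p/8+\theta+\sqrt{p\theta}\leq3p/8+2\theta.
\end{equation*}
This proves the last assertion. It also gives $\sum_B(|f-a|-p/2)^+\leq3\theta|B|$. Hence, whenever $|\phi|\leq1$,
\begin{equation}\label{eq:good}
\Big|\sum_B\phi\,(f-a)\Big|\leq\frac p2\sum_B|\phi|+3\theta|B|.
\end{equation}

In Step 1 we have $|\eta_\alpha\psi_\alpha\zeta|\leq1/2$, so all weights remain positive. The balancing condition keeps their total constant, and this total is at most $mn$. Write $\psi=\psi_\alpha$. The inequality $\ln(1+t)\geq t-t^2$ for $|t|\leq1/2$, together with (\ref{eq:cand}), gives
\begin{equation*}
\sum_B\psi\zeta\leq\frac{\ln(mn)}{\eta_\alpha}+\eta_\alpha\Lambda^2\sum_B\psi^2\leq8\ln(mn)\,\theta|B|+\frac p8\sum_B|\psi|.
\end{equation*}
By (\ref{eq:ev1}), no clipping occurs, so $\zeta=(a-u)+(f-a)+\varepsilon_1$. The choice of $\psi$ implies $\psi\,(a-u)=\dist(u,J_\alpha)+p|\psi|$. Using (\ref{eq:good}) and (\ref{eq:ev3}), we get
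\begin{equation*}
\sum_B\psi\zeta\geq\sum_B\dist(u,J_\alpha)+\frac p4\sum_B|\psi|-4\theta|B|.
\end{equation*}
The last two displays yield (\ref{eq:admit}), so $\alpha$ is admitted.

In any round, $\chi\,(z-Y_{i+1})=\chi\,(a-f)-p-\chi\varepsilon_{i+1}$ on $D_\alpha$. Applying (\ref{eq:good}) and (\ref{eq:ev3}) to $\phi=\chi\mathbf 1_{D_\alpha}$ gives (\ref{eq:test}).
\end{proof}

The next lemma says that a large conflict involves a candidate of small depth, and that such candidates cover few pixels.

\begin{lemma}\label{lem:depth}
If two admitted candidates $\alpha,\alpha'$ cover a common pixel, then
\begin{equation*}
\dist(J_\alpha,J_{\alpha'})\leq\frac{2\kappa\theta}{\min(\pi(\alpha),\pi(\alpha'))}.
\end{equation*}
Moreover, the sum of $|B|/\pi(\alpha)$ over all admitted $\alpha=(B,p)$ is at most $2m^2n(1+\ln n)$.
\end{lemma}

\begin{proof}
Let $B,B'$ be the two boxes, and suppose that $J_\alpha$ lies above $J_{\alpha'}$ at distance $\Delta>0$. Let $\Pi$ be the smallest dyadic box containing $B\cup B'$. Inside $\Pi$, every box with the shape of $B$ meets every box with the shape of $B'$ in exactly $|B||B'|/|\Pi|$ pixels.

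Call \emph{rows} the admitted candidates in $\Pi$ that have the type of $\alpha$ and a value $a(\cdot)\geq a(B)$. Call \emph{columns} those that have the type of $\alpha'$ and a value $a(\cdot)\leq a(B')$. They cover fractions $\mu\geq\pi(\alpha)$ and $\mu'\geq\pi(\alpha')$ of $\Pi$, respectively. Exactly $\mu\mu'|\Pi|$ pixels lie in both a row and a column. At each of them, the distances from $u$ to the two intervals add up to at least $\Delta$. Summing (\ref{eq:admit}) over rows and columns gives
\begin{equation*}
\mu\mu'\Delta\leq\kappa\theta(\mu+\mu'),
\end{equation*}
which proves the first assertion.

For a fixed type and a fixed $\Pi$, the sum of $|\Pi|/\min(k^+,k^-)$ over the admitted candidates in $\Pi$ is at most $2|\Pi|(1+\ln n)$. There are at most $m$ types, and $\sum_\Pi|\Pi|\leq mn$. This proves the second assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:upper}]
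Put $\tau(x)=2p(x)+2\theta$. If some candidate suits $x$, Lemma \ref{lem:survive} provides an interval that is always active at $x$ and lies within $\tau(x)$ of $f(x)$. If none does, then $\tau(x)\geq2$, and the pointwise bounds below are trivial.

A pixel decided by a common point thus has error at most $\tau(x)$. Now let $D=D_\alpha$ be a set that passes (\ref{eq:test}), where $\alpha=(B,p)$. Put $e=\chi\,(z-f)$ on $D$, and $\Gamma=\min(1,2\kappa\theta/\pi(\alpha))$.

At each pixel of $D$ we have $0\leq U<L\leq1$, $L\geq f-\tau$ and $U\leq f+\tau$. Since $\alpha$ has the smaller depth, Lemma \ref{lem:depth} gives $L-U\leq\Gamma$. Hence $-\tau\leq e\leq\Gamma+\tau$, and
\begin{equation*}
e^2=(e+\tau)(e-\tau)+\tau^2\leq\Gamma(e+\tau)+\tau^2.
\end{equation*}
By (\ref{eq:test}) and (\ref{eq:ev3}), $\sum_De\leq5\theta|B|$. Therefore
\begin{equation*}
\sum_De^2\leq\frac{14\kappa\theta^2|B|}{\pi(\alpha)}+\sum_{x\in D}\big(2p(x)+\tau(x)^2\big).
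\end{equation*}
Each pixel is decided once, and each candidate is tested at most $m$ times. Using $\tau^2\leq8p(x)+8\theta^2$ and Lemma \ref{lem:depth}, we obtain
\begin{equation*}
\|\widehat f_\theta-f\|^2\leq\big(28\kappa m^3(1+\ln n)+8\big)n\theta^2+10\sum_xp(x).
\end{equation*}
By Lemmas \ref{lem:dyadic} and \ref{lem:p}, the right-hand side is $\lesssim n\big(\theta^2+\theta^{-2/q}G_q(f)\big)$.

Step 4 and (\ref{eq:ev2}) give $\|\widehat f-f\|^2-\|\widehat f_\theta-f\|^2\leq2\Lambda\|\widehat f-\widehat f_\theta\|$. By the triangle inequality, $\|\widehat f-f\|\leq\|\widehat f_\theta-f\|+2\Lambda$ for every $\theta$. Since $1/n\leq G_q/\sigma^2\leq1$, some $\theta\in\mathcal D$ is within a factor $2$ of $(G_q/\sigma^2)^{q/(2q+2)}$. This choice proves the theorem.
\end{proof}

\subsection{Proof of Theorem \ref{th:law}}

The upper bounds follow from Theorem \ref{th:upper}. The lower bounds rest on two observations.

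\begin{lemma}\label{lem:lower}
(a) Let $E\subset\I$. Suppose that the images $f_\omega$, $\omega\in\{0,1\}^E$, satisfy $f_\omega=\omega$ on $E$ and agree on $\I\setminus E$. Then $\max_\omega R(\widetilde f,f_\omega)\geq c|E|/n$ for every estimator $\widetilde f$.

(b) If $f$ is constant on a product $A$ of integer intervals, the pixels of $A$ contribute at most $C(\ln n)^d$ to $nG_q(f)$. The same holds for $nG_{\rm cv}(f)$ if $f$ is constant on the convex hull of $A$.
\end{lemma}

\begin{proof}
(a) Under the uniform prior, the pairs $(\omega(x),Y(x))$, $x\in E$, are independent, and the other observations carry no information. Each $\omega(x)$ has the same positive Bayes risk.

(b) Use the largest box centred at $x$ inside $A$. It has $\prod_i(2h_i+1)$ pixels, where $h_i$ is the distance from $x_i$ to the nearer end of its interval. The sum of the reciprocals is a product of $d$ harmonic sums.
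\end{proof}

\begin{proof}[Proof of (i)]
Let $\lambda$ be the largest power of $1/2$ with $\lambda^{2+2/q}\leq t/2$. Then $\lambda^2n\geq tn/8\geq1$. Choose dyadic boxes $A\subset A'$ that contain the origin, with sides $n_i\leq n_i'$ and with $|A|=\lambda^2n$, $|A'|=\lambda n$. Let $f_\omega$ equal $\omega$ on $A$, $1$ on $A'\setminus A$, and $0$ elsewhere.

The complement of $A$ splits into at most $3^d$ boxes on which $f_\omega$ is constant. At $x\in A$ with $\omega(x)=0$, use uniform weights on $\I$. At $x\in A$ with $\omega(x)=1$, use uniform weights on
\begin{equation*}
W=\{y\in\I:|y_i-x_i|\leq n_i'-1-x_i\text{ for all }i\}\subset A'.
\end{equation*}
In each direction with $n_i<n_i'$, the set $W$ spans the whole side of $A'$. Hence $|W\cap A|=\lambda|W|$. In both cases the bias term is at most $\lambda^{2/q}$. Since $|W|\geq\prod_i(n_i'-x_i)$, the variance terms add up to at most $C(\ln n)^d$. Thus, for $C_0$ large enough,
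\begin{equation*}
G_q(f_\omega)\leq\lambda^{2+2/q}+C(\ln n)^d/n\leq t.
\end{equation*}
Lemma \ref{lem:lower}(a) gives $M_q(t)\geq c\lambda^2\geq ct^{q/(q+1)}$.
\end{proof}

\begin{proof}[Proof of (ii)]
Let $P$ be a power of two with $2\leq P\leq N_*$, and let $E$ be the set of pixels with $P\mid x_1$ and $P\mid x_2$. Define
\begin{equation*}
f_\omega(x)=\begin{cases}0&\text{if }P\nmid x_1,\\1&\text{if }P\mid x_1\text{ and }P\nmid x_2,\\\omega(x)&\text{if }x\in E.\end{cases}
\end{equation*}
The complement of $E$ splits into $3N_1N_2/P^2\leq3n/P^3$ boxes on which $f_\omega$ is constant. At $x\in E$, use the segment of half-length $P-1$ centred at $x$, parallel to the first axis if $\omega(x)=0$ and to the second if $\omega(x)=1$. It contains at least $P$ pixels, all with value $\omega(x)$.

Since $|E|=n/P^2$, we get $G_\infty(f_\omega)\leq C_1(\ln n)^d/P^3$. Take $C_0\geq C_1$ and the least $P$ for which this bound is at most $t$. Lemma \ref{lem:lower}(a) gives $M_q(t)\geq cP^{-2}\gtrsim t^{2/3}$.
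\end{proof}

\begin{remark}
In the proof of (i), a large window has a smaller bias than some windows inside it. For $d\geq3$ the exponent does not depend on this effect. In the second example, use the whole line through $x\in E$ in the chosen direction. On every centred subsegment, a fraction at most $2/P$ of the pixels differ from $x$. If $P^{2/q}\leq N_*$, the mean oracle bound is therefore $\lesssim P^{-2-2/q}$, even when the bias is maximized over all smaller centred boxes. The risk remains at least $cP^{-2}$.
\end{remark}

\subsection{Proof of Theorem \ref{th:convex}(i)}

We may assume that $n$ is large. Put $H=n^{1/(2d+1)}$ and $T=H^d$, so that $T^2=n/H$. We show that every image has an accurate description of small length.

We first record two counting facts. For symmetric convex sets $V,W$ and an integer $k\geq1$,
\begin{equation}\label{eq:count}
\#(kV)\leq(2k)^d\,\#V,\qquad\#V\cdot\#W\leq4^d\,\#(V+W)\cdot\#(V\cap W).
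\end{equation}
For the first, if $z,z'$ are integer points of $kV$ congruent modulo $2k$, then $(z-z')/(2k)$ is an integer point of $V$. For the second, any two representations of a point as $v+w$ differ by a point of $2(V\cap W)$.

Call a \emph{diamond} the convex hull of $\pm\xi_1,\dots,\pm\xi_d$, where the $\xi_i\in\Z^d$ may be dependent. Given $V$, choose among its integer points a basis of their span with maximal volume, and let $V'\subset V$ be the corresponding diamond. By Cramer's rule $V\cap\Z^d\subset dV'$, so $\#V\leq(2d)^d\#V'$.

In this subsection, let $s(x)$ be the minimum over diamonds of the expression in braces in (\ref{eq:Gcv}). Then $\sigma^2/n\leq s(x)\leq\sigma^2$, and $S=\sum_xs(x)$ satisfies $\sigma^2\leq S\leq CnG_{\rm cv}(f)$.

\begin{lemma}\label{lem:classes}
Consider the triples $(x,V,W)$ formed by a pixel and two diamonds with $x+V\subset\Omega$, $x+W\subset\Omega$ and $\#(V+W)\geq4^{-d}T^2$. They can be divided into at most $CT(\ln n)^d$ classes so that $(x+V)\cap(x'+W')\neq\emptyset$ whenever $(x,V,W)$ and $(x',V',W')$ are in the same class.
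\end{lemma}

\begin{proof}
The lattice polytope $V+W$ lies in $\prod_i[-N_i,N_i]$. A hyperplane contains at most $3^dn^{1-1/(2d)}=o(T^2)$ integer points of this box, so $V+W$ has full dimension. Blichfeldt's inequality \cite{Bl} states that a convex body whose integer points affinely span $\mathbb R^d$ contains at most $d!\,\mathrm{vol}+d$ of them. Hence $V+W$ has volume at least $cn/H$. Divide the $i$-th coordinate by $N_i\sqrt d$. Now $\Omega$ and $V+W$ lie in the unit ball, and $V+W$ has volume at least $c/H$.

By John's theorem \cite{Jo}, a symmetric convex body lies between an ellipsoid and its dilate by $\sqrt d$. So there are an orthonormal basis $(e_i)$ and powers of two $a_i\leq1$, with $\prod_ia_i\geq c/H$, such that $V+W$ lies between the box $\{z:|\langle z,e_i\rangle|\leq a_i\ \forall i\}$ and $C$ times this box.

Replace $e_i$ by a nearest point $e_i'$ of a fixed net of the sphere with mesh $a_i/(2\sqrt d)$. The norm $\max_i|\langle z,e_i\rangle|/a_i$ is at least $\|z\|/\sqrt d$, so the replacement changes it by at most half its value. Thus $F=\{z:|\langle z,e_i'\rangle|\leq a_i/2\ \forall i\}$ satisfies $F\subset V+W\subset CF$.

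The class of the triple records the following data.
\begin{itemize}
\item The $a_i$ and $e_i'$. There are at most $C(\ln n)^d$ choices of the $a_i$, and then at most $\prod_i(C/a_i)^{d-1}\leq CH^{d-1}$ choices of the $e_i'$.
\item The integer parts of $4\langle x,e_i'\rangle/a_i$. There are at most $CH$ choices.
\item The cell containing $W$ in a partition of the compact convex subsets of $CF$ into cells of Hausdorff diameter at most $1/2$, for the norm with unit ball $F$. Since $F$ is a linear image of a cube, $C$ cells suffice.
\end{itemize}
Within a class, $x'-x\in F/2$ and $F\subset V+W\subset V+W'+F/2$. Subtracting support functions gives $F/2\subset V+W'$. Hence $x'-x\in V+W'=V-W'$, as required.
\end{proof}

We consider an encoder who knows $f$ and a decoder who does not. Put $\delta_k=11^{k-1}\sigma/\sqrt n$ and $X_k=\{x:s(x)\leq\delta_k^2\}$. Then $X_0=\emptyset$, and $X_{k^*}=\I$ for a fixed $k^*\leq C\ln n$. All transmitted grey levels lie in $\delta_0\Z\cap[0,1]$. A pixel, a diamond or a grey level costs $O(\ln n)$ bits.

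\begin{lemma}\label{lem:code}
Let $k\geq1$ and $\delta=\delta_k$. Suppose that the decoder has an image $u$, with values among these grey levels, such that $|u-f|\leq\delta$ on $X_{k-1}$. Then a message of $CTS(\ln n)^{d+1}$ bits enables it to construct another such image $u'$ with $|u'-f|\leq11\delta$ on $X_k$.
\end{lemma}

\begin{proof}
Put $K=\sigma^2/\delta^2$. A \emph{window} is a pair $(x,V)$, where $V$ is a diamond, $x+V\subset\Omega$ and $\#V\geq K$. It is \emph{flat} if $|f-f(x)|\leq\delta$ on $x+V$. Every $x\in X_k$ has a flat window.

For two windows $(x,V)$ and $(x,W)$, let $Q$ be the set of pixels in $x+(V\cap W)$. Call $(x,V,W)$ \emph{thick} if $|Q|\geq K/T$, and \emph{thin} otherwise. A thin triple exists only if $K>T$. By (\ref{eq:count}), Lemma \ref{lem:classes} applies to all thin triples.

\emph{First part of the message.} Call a pixel \emph{wrong} if $|u-f|>2\delta$ there. By Markov's inequality, at most $|\I\setminus X_{k-1}|\leq121S/\delta^2$ pixels are wrong. Suppose that some thick triple has at least one flat window, and that at least half of its set $Q$ is wrong. The encoder sends this triple and the rounded value of $f(x)$, and $u$ is overwritten on $Q$ by that value. This corrects at least $K/(2T)$ pixels and makes no pixel wrong. Repeat as long as possible; there are at most $242TS/\sigma^2$ repetitions.

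Now let $a(x,V,W)$ be the lower median of $u$ on $Q$, and write $a(x,V)=a(x,V,V)$. For every thick triple with a flat window,
\begin{equation}\label{eq:median}
|a(x,V,W)-f(x)|\leq3\delta.
\end{equation}

\emph{Second part of the message.} For each class, consider its thin triples $(x',V',W')$ for which $(x',W')$ is flat. The encoder sends the least and the greatest value of $a(x',W')$ over these triples, or signals that there are none.

\emph{Decoding.} The decoder rejects $(x,V)$ if there is a window $(x,W)$ for which one of the following holds:
\begin{itemize}
\item $(x,V,W)$ is thick, and $|a(x,V)-a(x,V,W)|>6\delta$;
\item $(x,V,W)$ is thin, and $a(x,V)$ differs by more than $8\delta$ from a number sent for its class.
\end{itemize}
It sets $u'(x)=a(x,V)$ for the first window at $x$ that is not rejected, and $u'(x)=0$ if there is none.

A flat window $(x,V)$ is never rejected. In the thick case this follows from (\ref{eq:median}). In the thin case, each number sent is $a(x',W')$ for a flat window $(x',W')$ such that $x'+W'$ meets $x+V$. Then $|f(x)-f(x')|\leq2\delta$, and (\ref{eq:median}) gives $|a(x,V)-a(x',W')|\leq8\delta$.

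Finally, let $x\in X_k$ have the flat window $(x,W)$, and let $(x,V)$ be any window that is not rejected. If $(x,V,W)$ is thick, then $|a(x,V)-f(x)|\leq9\delta$. If it is thin, then $a(x,W)$ lies between the two numbers sent for its class. Hence $|a(x,V)-a(x,W)|\leq8\delta$, and $|a(x,V)-f(x)|\leq11\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:convex}(i)]
Starting from $u_0=0$, Lemma \ref{lem:code} yields images $u_1,\dots,u_{k^*}$ with $|u_k-f|\leq11\delta_k=\delta_{k+1}$ on $X_k$. At $x$, take the least $j\geq1$ for which the intervals $[u_k(x)-11\delta_k,u_k(x)+11\delta_k]$, $j\leq k\leq k^*$, have a common point. Let $u^*(x)$ be their least common point. If $k$ is the first index with $x\in X_k$, then $j\leq k$, and
\begin{equation*}
|u^*(x)-f(x)|\leq22\delta_k\leq242\sqrt{s(x)}.
\end{equation*}

Let $\ell(u)$ be the length, in natural units, of the shortest prefix-coded message that decodes to $u$. Then $\sum_ue^{-\ell(u)}\leq1$, $\|u^*-f\|^2\leq CS$ and $\ell(u^*)\leq CTS(\ln n)^{d+2}$.

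We finish with the standard minimum complexity argument \cite{BC}. Let $\widetilde f$ minimize $\|Y-u\|^2+4\sigma^2\ell(u)$ over the decodable images. Put
\begin{equation*}
\Xi=\sup_u\big\{2\langle\varepsilon,u-f\rangle-\tfrac12\|u-f\|^2-4\sigma^2\ell(u)\big\}.
\end{equation*}
Then $\mathbb Ee^{\Xi/(4\sigma^2)}\leq\sum_ue^{-\ell(u)}\leq1$, so $\mathbb E\Xi\leq0$. By the definition of $\widetilde f$,
\begin{equation*}
\tfrac12\|\widetilde f-f\|^2\leq\|u^*-f\|^2+4\sigma^2\ell(u^*)-2\langle\varepsilon,u^*-f\rangle+\Xi.
\end{equation*}
Taking expectations gives $R(\widetilde f,f)\leq CT(\ln n)^{d+2}G_{\rm cv}(f)$.
\end{proof}

\subsection{Proof of Theorem \ref{th:convex}(ii)}

Let $k=d-2$, let $P$ be a large power of two, and let $Z$ be the least power of two exceeding $4kP^2$. After a translation, take as the grid the integer points $(r,v,z)$ of
\begin{equation*}
[-P^k,P^k)\times[-P,P)^k\times[-Z,Z).
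\end{equation*}
Then $n$ is of order $P^{2d-2}$, so all sides exceed $n^{1/(2d)}$. Let $E$ consist of the $(2P)^k$ pixels $(0,v,\|v\|^2)$. Let $f_\omega$ equal $\omega$ on $E$, $1$ on $\{r=0,\ z<\|v\|^2\}$, and $0$ elsewhere in $\Omega$. We claim that $nG_{\rm cv}(f_\omega)\leq C(\ln n)^d$.

Lemma \ref{lem:lower}(b) covers the boxes $\{r\leq-1\}$, $\{r\geq1\}$ and $\{r=0,\ z\leq-1\}$. It remains to treat the pixels $x=(0,v,z)$ with $z\geq0$. Put $j=\big|z-\|v\|^2\big|$.

If $f_\omega(x)=0$, use the window
\begin{equation*}
\{(r,v,z+b):|r|\leq P^k-1,\ |b|\leq h\},\qquad h=\min\big((j-1)^+,Z-1-z\big).
\end{equation*}
The image vanishes on it, and it has at least $P^k(2h+1)$ pixels. Summing over $v$ and $z$ gives a contribution of at most $C\ln n$.

If $f_\omega(x)=1$, let $h_i$ be the distance from $v_i$ to the nearer of $-P$ and $P-1$. Use the slab parallel to the tangent plane of the paraboloid,
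\begin{equation*}
\{(0,\,v+\xi,\,z+2\langle v,\xi\rangle+b):|\xi_i|\leq h_i,\ |b|\leq(j-1)^+\}.
\end{equation*}
Its last coordinate is at most $4kP^2$ in absolute value, so it lies in $\Omega$. Its points lie below the paraboloid by $j+\|\xi\|^2-b$, which is positive except at $x$ itself when $j=0$. So $f_\omega=1$ on the slab. It has $(2(j-1)^++1)\prod_i(2h_i+1)$ pixels, and these windows contribute at most $C(\ln n)^{k+1}$.

This proves the claim. Lemma \ref{lem:lower}(a) now gives $\mathcal P(\I)\gtrsim P^k\gtrsim n^{(d-2)/(2d-2)}$.

On a three-dimensional cube of side $N$, let $E$ be the $N$ pixels with $x_1=x_2=N/2$. Let $f_\omega$ equal $\omega$ on $E$, $1$ on the rest of the plane $x_1=N/2$, and $0$ off this plane. The other pixels form four boxes to which Lemma \ref{lem:lower}(b) applies. Each pixel of $E$ is the centre of a constant segment with $N-1$ pixels. Hence $nG_{\rm cv}(f_\omega)\leq C(\ln n)^3$, and $\mathcal P(\I)\gtrsim N=n^{1/3}$.\ \rule{0.5em}{0.5em}

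\section{Conclusion}

We have compared estimators with the Optimal Weights oracle without assuming any regularity of the image. The comparison gives the following picture.

\begin{enumerate}
\item With monotone weights and the criterion of Jin, Grama and Liu, the best risk that can be guaranteed is the square root of the oracle's bound, up to logarithms.
\item With the largest deviation as the measure of bias, the exponent is $2/3$ in every dimension $d\geq3$.
\item One filter attains both exponents in nearly linear time. Its logarithmic factors are large and it has not been tested numerically, so we make no claim about its practical performance.
\item Rotating windows raise the worst-case price to $n^{1/2-\Theta(1/d)}$. We have not determined this exponent exactly for a fixed $d$, and our estimator for these windows is an exhaustive search.
\end{enumerate}

\end{document}
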